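# Exact Regret Exponents for Multi-Sampling Multi-Armed Bandits with Limited Samples per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-sampling multi-armed bandit (MSMAB) was introduced to decide when reinforcement learning episodes should be interrupted. Its square-root regret guarantee needs the environment to stay frozen while the learner samples repeatedly. We ask what is possible with at most $m$ samples per round and costs in $[\delta,1]$, where $\delta\le 1/2$. For $n$ rounds and $2\le K\le n$ arms, we determine the minimax regret up to a factor $\mathrm{poly}(m/\delta)\sqrt{\ln K}$. It is linear in $n$ for every fixed $m$. For fixed $K$, $\delta\to0$ with $1/\delta=n^{o(1)}$, and $m\sim a\delta^{-1}\ln n$, it equals
$$n^{1-\min\{16a,\ 2\sqrt a,\ 1/2\}+o(1)}.$$
We also treat interruption lengths $1,\dots,L$, when each solved level earns one unit and the length may change within a round. For large $L$ and $m\le L^{1/4}$, the best competitive ratio is $1+\Theta(u/\ln(2+u))$, where $u=(\ln L)/m$. A constant ratio then takes order $\ln L$ samples, whereas general arms need $\Omega(L)$.

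## 1. Introduction

A reinforcement learning (RL) agent that plays a game with irreversible moves can reach a deadlock, so its episodes have to be cut off. The best cutoff changes as the agent trains. Wu et al. (2019) cast this choice as an adversarial bandit in which each pull has a reward and a cost, and arms are compared by reward per unit cost. Their device is *multi-sampling*: the distributions stay fixed during a round, and the learner decides how often to sample the chosen arm. Their algorithm Exp3.P.MS has regret $O(\sqrt{nK\ln K})$.

When costs can be as small as $\delta$, that algorithm may request about $2\delta^{-1}\ln n$ samples from one frozen distribution. A training agent need not stand still for so long. This raises the basic question about the model: is multi-sampling necessary, and what does each further sample buy?

Earlier work does not answer this question. In stationary environments, a finite set of restart times can be learned with logarithmic regret (Cayci et al., 2020). With one adversarial outcome per round, variable costs rule out vanishing regret against other benchmarks (Mannor & Shimkin, 2008; Immorlica et al., 2019). For one unknown running-time distribution, universal restarts lose a logarithmic factor (Luby et al., 1993), and Gagliolo & Schmidhuber (2007) learn restarts across instances that are each run until solved. We know of no lower bound on the number of samples per round in MSMAB.

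Theorem 1 gives the trade-off for general arms with costs in $[\delta,1]$, up to a factor $\mathrm{poly}(m/\delta)\sqrt{\ln K}$. There are two separate obstacles. The learner cannot exactly control the cost of a round, and it cannot estimate a ratio of means without bias. A new algorithm squares the error caused by the first obstacle. Matching lower bounds show that neither loss can be reduced further.

Theorem 2 concerns interruption lengths $1,\dots,L$, with unit rewards and lengths adjustable within a round. It determines the competitive ratio for $m\le L^{1/4}$. Interruption turns out to need exponentially fewer samples for a constant ratio than general arms do.

Several tools come from elsewhere. Polynomial estimators and moment-matched priors are standard in functional estimation (Lepski et al., 1999; Wu & Yang, 2016). Vinayak et al. (2019) bound the Bernstein coefficients of Chebyshev polynomials, and Lemma 2(a) is a bound of that kind with the exact exponent. Polyanskiy et al. (2017) use complex analysis for related lower bounds. Sampling until a coin lands heads appears in geometric resampling (Neu & Bartók, 2013). Spreading time over all scales of cutoffs is the idea of Luby et al. (1993).

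## 2. Problem Setup and Main Results

### 2.1. Problem Formulation

Before round $t=1,\dots,n$, an adversary who knows the past gives each arm $i\in\{1,\dots,K\}$ a distribution of pairs $(r,c)$ with
$$\delta\le c\le1,\qquad 0\le r\le c.$$
The *rate* of the arm is $\rho_{i,t}=\mathbb E r/\mathbb E c$. The learner chooses one arm $I_t$ and draws independent samples from it, stopping adaptively after at least one and at most $m$. It observes only these samples. With $R_t$ and $C_t$ their total reward and cost, the regret of Wu et al. (2019) is
$$\mathrm{Reg}(n)=\max_i\sum_{t=1}^n\rho_{i,t}C_t-\sum_{t=1}^nR_t. \tag{1}$$
Let $V$ be the minimax value of $\mathbb E\,\mathrm{Reg}(n)$ for learners who know $n,K,m,\delta$.

A small example shows why the cap matters. In each round, let a random one of two arms have $(r,c)=(\delta,\delta)$ and the other $(0,1)$. The first sample costs at least $1/2$ on average and the two rates sum to one, so the expected benchmark in (1) is at least $n/4$. The learner earns at most $nm\delta$. Earning a constant fraction of the benchmark therefore requires $m=\Omega(1/\delta)$, even if the arm may change within a round.

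### 2.2. Minimax Regret

Define
$$\lambda=\ln\frac{1+\sqrt\delta}{1-\sqrt\delta},\qquad H(s)=\frac{1+s}2\ln(1+s)+\frac{1-s}2\ln(1-s)\quad(0\le s\le 1),$$
with $H(s)=\infty$ for $s>1$. The control and estimation obstacles are measured by
$$s_c=\max\{s\ge0:H(s)\le\lambda s\},\qquad s_e=\max\{s\ge 0:mH(s)\le\tfrac12\ln(n/K)\}.$$

Our algorithm uses the following estimators, which are constructed explicitly in Section A.

**Lemma 1** *Let $\delta\le1/2$ and $\Lambda=(m/\delta)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. For $1\le d\le m$, $s\in[0,1]$ and $l\in\{1,2\}$, there is a randomized statistic $S_l$ of $d$ independent costs such that, for every cost distribution on $[\delta,1]$ with mean $\mu$,*
$$|\mathbb ES_l-\mu^{-l}|\le\Lambda e^{-\lambda sd},\qquad |S_l|\le\Lambda\max\{1,e^{d(H(s)-\lambda s)}\}.$$

Exp3.P.MS tries to give every round the same expected cost. Algorithm 1 aims instead at expected cost $A+\sigma\rho$, so it stays slightly longer on an arm whose rate $\rho$ is high. It then learns on the transformed rate
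$$\phi(\rho)=A\rho+\sigma\rho^2/2.$$
The curvature of $\phi$ absorbs the first-order effect of any error in the cost.

> **Algorithm 1** Tilted multi-sampling
>
> **Parameters:** $q=1/(m+\frac12)$, $A=2(1-q)$, $\sigma=q/(8\Lambda)$, $\ell=\lceil\delta^{-1}\ln(1/\sigma)\rceil$, and $M=3q^{-1}\Lambda\max\{1,\sqrt{n/K}\,e^{-\lambda s_em}\}$.
>
> If $m<2\ell+2$, draw one sample from any arm in every round. Otherwise, in each round:
>
> (1) Get an arm from Exp3.P (Auer et al., 2002). Call its samples $(r_j,c_j)$.
>
> (2) *Short branch, with probability $1-q$.* After sample $j$, pause with probability $c_j$, and pause surely at $j=\ell$. If the first pause follows sample $G$, draw $G-1$ more samples and stop. Set $Z=0$.
>
> (3) *Long branch, otherwise.* Draw $m-1$ samples. Compute $S_1,S_2$ from samples $\ell+1,\dots,m-1$ with $s=s_c$. Draw one more sample with probability $\frac12+Y$, where
> $$Y=q^{-1}\Big(AS_1\prod_{j\le\ell}(1-c_j)+\sigma r_1S_2\Big).$$
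> Compute $S_1',S_2'$ from samples $3,\dots,m-1$ with $s=s_e$, and set
> $$Z=q^{-1}\big(Ar_1S_1'+\tfrac\sigma2r_1r_2S_2'\big).$$
>
> (4) Give Exp3.P the gain $(Z+M)/(2M)$.

**Theorem 1 (Minimax regret with $m$ samples)** *There is an absolute constant $C$ such that, for all $0<\delta\le1/2$, $m\ge1$ and $2\le K\le n$,*
$$(\delta/m)^C\,\Phi\ \le\ V\ \le\ (m/\delta)^C\sqrt{\ln K}\;\Phi,$$
*where*
$$\Phi=\sqrt{nK}+ne^{-2\lambda s_cm}+ne^{-\lambda s_em}. \tag{2}$$
*Algorithm 1 attains the upper bound against nonoblivious adversaries. The lower bound holds for adversaries who draw the distributions independently from the same prior in every round.*

The proof is in Sections A–C of the supplemental materials.

### 2.3. Savings from Interruption

Now let the arms be interruption lengths. In round $t$ the adversary chooses the distribution function $F_t$ of a completion time $X\in\{1,\dots,L,\infty\}$, where $\infty$ represents a deadlock. An episode with cutoff $\tau\in\{1,\dots,L\}$ costs $\min(X,\tau)$ steps and earns $\mathbb 1\{X\le\tau\}$. Its rate is
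$$\rho_{\tau,t}=F_t(\tau)\big/\mathbb E\min(X,\tau).$$
After rescaling, these are arms with $\delta=1/L$.

The learner runs between one and $m$ independent episodes per round. In this subsection it may change the cutoff between episodes. Let $\alpha^*(m,L)$ be the infimum of those $\alpha$ for which a learner can guarantee, uniformly over nonoblivious adversaries,
$$\mathbb E\max_\tau\sum_t\rho_{\tau,t}C_t\le\alpha\,\mathbb E\sum_tR_t+o(n). \tag{3}$$

**Theorem 2 (Competitive ratio of dynamic interruption)** *For all sufficiently large $L$ and all $1\le m\le L^{1/4}$,*
$$\alpha^*(m,L)=1+\Theta\!\left(\frac{u}{\ln(2+u)}\right),\qquad u=\frac{\ln L}{m},$$
*with absolute constants.*

The learner probes the time scale with one episode of random length, and uses the result to size the rest of the round. The proof is in Sections D and E.

## 3. Comparative Results

**Corollary 1** *In the setting of Theorem 1, fix $K$ and let $n\to\infty$.*

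*(i) For fixed $\delta$ and $m$, we have $V=\Theta(n)$.*

*(ii) For fixed $\delta$ and $m=n^{o(1)}$, we have $V=n^{1/2+o(1)}$ if and only if $m\ge(1-o(1))(\ln n)/(2\lambda s_c)$.*

*(iii) If $\delta\to0$, $1/\delta=n^{o(1)}$ and $m\delta/\ln n\to a\in(0,\infty)$, then $V$ is as follows.*

| Range of $a$ | Minimax regret | Binding obstacle |
|---|---|---|
| $a\le1/64$ | $n^{1-16a+o(1)}$ | controlling the cost of a round |
| $1/64\le a\le1/16$ | $n^{1-2\sqrt a+o(1)}$ | estimating the rates |
| $a\ge1/16$ | $n^{1/2+o(1)}$ | ordinary exploration |

Exp3.P.MS limits the cost of a round to about $2\ln n$. This order is necessary. A learner whose rounds always cost at most $B\ge1$ takes at most $2B$ samples when $\delta=1/2$. By Theorem 1, its worst-case regret is at least $ne^{-O(B)}$.

The stopping rule of Exp3.P.MS, cut off at $m$ samples, misses its target cost by up to $(1-\delta)^m\approx e^{-\delta m}$. For small $\delta$, and up to polynomial factors, the correction in Algorithm 1 lowers this error to $e^{-(8+o(1))\delta m}$. The tilt then squares its effect on regret.

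For interruption, Theorem 2 gives ratio $\Theta(\ln L/\ln\ln L)$ without multi-sampling. The ratio tends to one exactly when $m/\ln L\to\infty$. By the example in Section 2.1, general arms with the same cost range need $m=\Omega(L)$ for any constant ratio.

## 4. Conclusion

Multi-sampling is necessary for vanishing average regret in MSMAB, and (2) gives the exact exponential return on each further sample. Interruption with unit rewards reaches near-optimal competitive ratios with far fewer samples.

Theorem 1 identifies exponents, and we have not tuned its polynomial factors for practical use. The exact regret exponents for interruption arms with weighted rewards and side information are not determined here.

## Supplemental Materials

In Sections A–C, $x\lesssim y$ means $x\le(m/\delta)^Cy$ for an absolute constant $C$. Since $m/\delta\ge2$, this absorbs absolute constants.

We use Wald's identity throughout. If $N$ samples are drawn from an arm with mean cost $\mu$ and rate $\rho$, the expected cost is $\mu\,\mathbb EN$. The expected reward is $\rho$ times the expected cost.

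### A. Preliminaries

For $\delta\le1/2$ we have $2\sqrt\delta\le\lambda\le2.5\sqrt\delta$. On $[0,1]$,
$$H(s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.$$
Thus $H$ is convex, $H(s)\ge s^2/2$, and $H(s)/s^2$ increases. Either $s_c=1$ or $H(s_c)=\lambda s_c$, so
$$0<\lambda s_c\le2\lambda^2\le13\delta,\qquad H(s)\ge\frac{\lambda s^2}{s_c}\ge\lambda s+\lambda(s-s_c)\quad\text{for }s>s_c. \tag{4}$$

For $\theta\in[0,\pi]$, put $p=\sin^2(\theta/2)$ and
$$\mu=\delta+(1-\delta)p=\tfrac{1-\delta}2(\cosh\lambda-\cos\theta).$$
The Fourier series of the Poisson kernel and of its square give
$$\frac1\mu=\frac1{\sqrt\delta}\sum_{k\in\mathbb Z}e^{-\lambda|k|}\cos k\theta,\qquad \frac1{\mu^2}=\frac1\delta\sum_{k\in\mathbb Z}(|k|+\coth\lambda)e^{-\lambda|k|}\cos k\theta. \tag{5}$$
Let $\langle\cdot\rangle$ denote the uniform average over $\theta\in[0,\pi]$. Then $\langle\mu^{-1}\cos k\theta\rangle=\delta^{-1/2}e^{-\lambda k}$ for $k\ge0$. Let $\mathbb E_\theta$ denote expectation over independent coins of bias $p$.

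**Lemma 2** *Let $d\ge1$ and $k\ge0$ be integers.*

*(a) If $k\le d$, some function $f_k$ of $d$ coins satisfies $\mathbb E_\theta f_k=\cos k\theta$ for all $\theta$, and $|f_k|\le(d+1)e^{dH(k/d)}$.*

*(b) Every function $f$ of $d$ coins with $|f|\le1$ satisfies $|\langle\cos k\theta\;\mathbb E_\theta f\rangle|\le e^{-dH(k/d)}$.*

*Proof.* (a) Expand
$$(x+y)^{d+k}(x-y)^{d-k}=\sum_la_l\,y^lx^{2d-l}.$$
At $x=\cos(\theta/2)$ and $y=i\sin(\theta/2)$, the left side is $e^{ik\theta}$. Taking real parts gives
$$\cos k\theta=\sum_j(-1)^ja_{2j}\,p^j(1-p)^{d-j}.$$
So we may set $f_k=(-1)^ja_{2j}/\binom dj$ when there are $j$ heads.

Let $v=j/d$. On the torus $|y|^2=v$, $|x|^2=1-v$, we have $|x\pm y|^2=1\pm w$ for some $w\in[-1,1]$. The polynomial has modulus $(1+w)^{(d+k)/2}(1-w)^{(d-k)/2}$ there. This is largest at $w=k/d$, where it equals $e^{dH(k/d)}$. Cauchy's estimate gives
$$|a_{2j}|\,v^j(1-v)^{d-j}\le e^{dH(k/d)}.$$
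Finally, $\binom djv^j(1-v)^{d-j}\ge1/(d+1)$, because $j$ is a mode of this binomial distribution.

(b) The function $g(\theta)=\mathbb E_\theta f$ is an even trigonometric polynomial of degree at most $d$, which settles $k>d$. For complex $\theta$ with imaginary part $y$, we have $|p|+|1-p|=\cosh y$, so $|g(\theta)|\le\cosh^dy$. Shifting the contour bounds the $k$th Fourier coefficient by $e^{-ky}\cosh^dy$. Now use $\sup_{y\ge0}(sy-\ln\cosh y)=H(s)$. ∎

*Proof of Lemma 1.* Turn each cost $c$ into a coin of bias $(c-\delta)/(1-\delta)$. The coins are independent with bias $p$, where $\mu=\delta+(1-\delta)p$.

In (5), keep the terms with $|k|\le sd$ and replace $\cos k\theta$ by $f_{|k|}$. Since $\lambda\ge2\sqrt\delta$, the omitted terms have total size $\lesssim e^{-\lambda sd}$. Each kept term has size $\lesssim e^{dH(|k|/d)-\lambda|k|}$. By convexity, this exponent is at most $\max\{0,d(H(s)-\lambda s)\}$. ∎

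We also use two standard facts.

- The expected maximum at time $n$ of $K\ge2$ martingales started at zero, with increments bounded by $B$, is $O(B\sqrt{n\ln K})$.
- For gains $g_{i,t}\in[0,1]$ chosen by a nonoblivious adversary, suitably tuned Exp3.P satisfies $\mathbb E\max_i\sum_t(g_{i,t}-g_{I_t,t})=O(\sqrt{nK\ln K})$ (Auer et al., 2002; Bubeck & Cesa-Bianchi, 2012, Section 3.2).

Suppose option $i$ in round $t$ produces a random score in $[-M,M]$, with mean $z_{i,t}$ given the past. Generate scores for all options and reveal only the chosen one. The two facts show that Exp3.P, run on the rescaled scores, satisfies
$$\mathbb E\max_i\sum_t(z_{i,t}-z_{I_t,t})=O(M\sqrt{nK\ln K}). \tag{6}$$

### B. Upper Bound in Theorem 1

By (4), $\lambda s_c(\ell+1)=O(\ln(m/\delta))$. If $m<2\ell+2$, then $n\lesssim ne^{-2\lambda s_cm}$, and one sample per round has regret at most $n$. So assume $m\ge2\ell+2$.

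The short branch uses at most $2\ell-1\le m$ samples. Since $H(s_c)\le\lambda s_c$, we have $|S_l|\le\Lambda$. Also $(1-\delta)^\ell\le\sigma$, so $|Y|\le3\sigma\Lambda/q=3/8$. Lemma 1 and the definition of $s_e$ give $|Z|\le M$. The algorithm is therefore well defined.

Fix an arm with mean cost $\mu$ and rate $\rho$, and let $N$ be the number of samples. Because $q(m-\frac12)=1-q$,
$$\mathbb EN=(1-q)(2\mathbb EG-1)+q\big(m-\tfrac12+\mathbb EY\big)=A\,\mathbb EG+q\,\mathbb EY.$$
Independence of the samples gives
$$\mathbb EG=\frac{1-(1-\mu)^\ell}\mu,\qquad q\,\mathbb EY=A(1-\mu)^\ell\,\mathbb ES_1+\sigma\rho\mu\,\mathbb ES_2.$$
By Lemma 1, the expected cost of the round is
$$\mu\,\mathbb EN=A+\sigma\rho+\eta,\qquad |\eta|\lesssim e^{-\lambda s_c(m-1-\ell)}\lesssim e^{-\lambda s_cm}. \tag{7}$$
Likewise $\mathbb EZ=A\rho\mu\,\mathbb ES_1'+\frac\sigma2\rho^2\mu^2\,\mathbb ES_2'$, so
$$|\mathbb EZ-\phi(\rho)|\lesssim e^{-\lambda s_em}. \tag{8}$$

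Condition on the past and on $I_t=j$, and drop the index $t$ from the rates. For every arm $i$,
$$\begin{aligned}
\mathbb E[\rho_iC_t-R_t]&=(A+\sigma\rho_j+\eta)(\rho_i-\rho_j)\\
&=\phi(\rho_i)-\phi(\rho_j)-\tfrac\sigma2(\rho_i-\rho_j)^2+\eta(\rho_i-\rho_j)\\
&\le\phi(\rho_i)-\phi(\rho_j)+\frac{\eta^2}{2\sigma}.
\end{aligned}$$
Replacing the terms of (1) by these conditional means changes the expected maximum by $O(m\sqrt{n\ln K})$. Now (6)–(8) and $1/\sigma\lesssim1$ give
$$\mathbb E\,\mathrm{Reg}(n)\lesssim ne^{-2\lambda s_cm}+ne^{-\lambda s_em}+M\sqrt{nK\ln K}.$$
Since $M\sqrt{nK}\lesssim\sqrt{nK}+ne^{-\lambda s_em}$, the upper bound follows. ∎

### C. Lower Bound in Theorem 1

A *$\theta$-cost* equals $1$ with probability $p$ and $\delta$ otherwise. Its mean is $\mu$.

#### C.1. The control term

We construct two arms such that playing either one incurs regret against the other. Put
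$$k=\lceil s_cm+\lambda^{-1}\ln(4m/\delta)\rceil,\qquad \varepsilon=\frac{e^{-\lambda k}}{2\sqrt\delta},\qquad v(\theta)=\varepsilon-\frac{\cos k\theta}\mu,\qquad \Delta=\frac{\varepsilon\delta^2}{8m^2}.$$
Then $\langle v\rangle=-\varepsilon$, $|v|\le2/\delta$ and $|\Delta v|\le1/4$. By (4), $mH(k/m)\ge\lambda k+\ln(4m/\delta)$, so
$$me^{-mH(k/m)}\le\varepsilon\delta/2.$$

Draw a fresh uniform $\theta$ in each round, and define the arms as follows.

- Arm 1 has a $\theta$-cost. Its reward is that cost times an independent fair bit, so its rate is $\frac12$.
- Arm 2 has cost $1$ and a Bernoulli reward of mean $\frac12+\Delta v(\theta)$.
- Every other arm has cost $1$ and reward $0$.

Condition on the past and on the chosen arm.

*Arm 1 is chosen.* Averaging out the fair bits and the learner's randomness, the expected number of samples is $\mathbb E_\theta f$ for some $f:\{0,1\}^m\to[1,m]$. By Lemma 2(b), the expected regret against arm 2 is
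$$\Delta\langle v\mu\,\mathbb E_\theta f\rangle\ge\Delta\big(\varepsilon\delta-me^{-mH(k/m)}\big)\ge\Delta\varepsilon\delta/2.$$
The expected regret against arm 1 is zero.

*Arm 2 is chosen.* Let $h(x)\in[1,m]$ be the expected number of samples when the reward mean is $\frac12+x$. Coupling the $m$ rewards gives $|h(x)-h(0)|\le m^2|x|$. The expected regret against arm 1 is
$$-\Delta\langle v\,h(\Delta v)\rangle\ge\Delta\big(\varepsilon-4m^2\Delta/\delta^2\big)=\Delta\varepsilon/2.$$
The expected regret against arm 2 is zero.

*Another arm is chosen.* The regret against each of arms 1 and 2 is at least $1/4$.

In every round, the expected regrets against arms 1 and 2 thus sum to at least $\Delta\varepsilon\delta/2$. Hence
$$V\ge n\Delta\varepsilon\delta/4\gtrsim ne^{-2\lambda s_cm}.$$

#### C.2. The estimation and exploration terms

Fix $1\le k\le m+1$ and put
$$\kappa=\frac1{16\sqrt m}\min\{1,\sqrt{K/n}\,e^{mH(k/m)}\}.$$
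Define two priors $\Pi_\pm$ on arms. First draw $\theta$ uniformly. With probability $(1\pm\kappa\cos k\theta)/2$, draw $z\in[0,1]$ with $\mathbb P(z>x)=(1-x)^{k+1}$. Otherwise set $z=0$. Each sample has a $\theta$-cost and, independently, reward $\delta$ with probability $z$ and reward $0$ otherwise. The rate is $\rho=\delta z/\mu$.

*The rate under $\Pi_+$ stochastically dominates the rate under $\Pi_-$.* For $x\ge0$,
$$\Pi_+(\rho>\delta x)-\Pi_-(\rho>\delta x)=\kappa\big\langle(1-x\mu)_+^{k+1}\cos k\theta\big\rangle.$$
Write $(1-x\mu)_+^{k+1}=g(\cos\theta)$. Since $\mu$ is a decreasing affine function of $\cos\theta$, the function $g$ is $C^k$ and $g^{(k)}\ge0$. Jacobi's formula,
$$\int_0^\pi g(\cos\theta)\cos k\theta\,d\theta=\frac1{(2k-1)!!}\int_0^\pi g^{(k)}(\cos\theta)\sin^{2k}\theta\,d\theta,$$
shows that the difference is nonnegative. We can therefore couple the priors so that $\rho_+\ge\rho_-$ surely. By (5),
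$$\mathbb E(\rho_+-\rho_-)=\frac{\kappa\sqrt\delta\,e^{-\lambda k}}{k+2}. \tag{9}$$

*The samples are nearly indistinguishable.* Reveal all $m$ samples of the chosen arm. The number $j$ of unit costs and the reward vector $y$ form a sufficient statistic. Let $\nu_1$ and $\nu_0$ be the laws of $y$ under the two ways of choosing $z$. Let $a_j$ be the probability of $j$ unit costs, and let $b_j=\langle\cos k\theta\;\mathbb P_\theta(j)\rangle$. The two laws of the statistic are
$$Q_\pm(j,y)=a_j\frac{\nu_1(y)+\nu_0(y)}2\pm\kappa b_j\frac{\nu_1(y)-\nu_0(y)}2.$$

The density of $p$ is at least $2/\pi$, so $a_j\ge2/(\pi(m+1))\ge1/(4m)$. Also $|b_j|\le a_j$, so $Q_+\ge a_j(\nu_1+\nu_0)/4$. Lemma 2(b) gives $\sum_j|b_j|\le e^{-mH(k/m)}$. Therefore
$$\mathrm{KL}(Q_-\|Q_+)\le\sum_{j,y}\frac{(Q_+-Q_-)^2}{Q_+}\le8\kappa^2\sum_j\frac{b_j^2}{a_j}\le32m\kappa^2e^{-2mH(k/m)}\le\frac K{8n}.$$

*The regret bound.* In world 0, all arms share a fresh draw from $\Pi_-$ in each round. Some arm $i$ is then chosen in at most $n/K$ rounds on average. In world $i$, give that arm the coupled draw from $\Pi_+$ instead.

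By the chain rule, the divergence between the learner's observations in the two worlds is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. In world $i$ the learner therefore chooses other arms in at least $n/4$ rounds on average.

Each such round costs at least $\delta$, and $\rho_+\ge\rho_-$ surely. Its expected regret against arm $i$ is thus at least $\delta$ times (9), whatever the stopping rule. Consequently
$$V\gtrsim e^{-\lambda k}\min\{n,\sqrt{nK}\,e^{mH(k/m)}\}.$$
Taking $k=1$ gives $V\gtrsim\sqrt{nK}$. Taking $k=\lfloor s_em\rfloor+1$ makes the minimum equal to $n$ and gives $V\gtrsim ne^{-\lambda s_em}$. With Section C.1, this proves Theorem 1. ∎

#### C.3. Proof of Corollary 1

Part (i) is immediate from (2).

For (ii), put $b=\frac12\ln(n/K)$. Suppose $\lambda s_cm\ge(1-o(1))b$, and let $s=\min\{s_c,b/(\lambda m)\}$. Then $H(s)\le\lambda s\le b/m$, so $s_e\ge s$ and $\Phi=n^{1/2+o(1)}$.

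Conversely, $\Phi=n^{1/2+o(1)}$ forces
$$\lambda s_em\ge(1-o(1))b\ge(1-o(1))mH(s_e).$$
By (4), $s_e\le(1+o(1))s_c$. Hence $\lambda s_cm\ge(1-o(1))b$.

For (iii), use $\lambda\sim2\sqrt\delta$ and $H(s)\sim s^2/2$ as $s\to0$. They give $s_c\sim4\sqrt\delta$ and $s_e\sim\sqrt{\delta/a}$. Thus $2\lambda s_cm\sim16a\ln n$ and $\lambda s_em\sim2\sqrt a\ln n$. ∎

### D. Upper Bound in Theorem 2

The ratio $\alpha^*$ is nonincreasing in $m$. For both bounds it therefore suffices to treat $u\le1$ and $u\ge3$. The range between them is then bounded above and below by constants exceeding one.

A *rule* is a way of playing one round. For each $\tau$ we build a rule with expected cost $\mathrm{cost}_\tau$ and expected reward $\mathrm{rew}_\tau$ such that, for every distribution $F$,
$$\rho_\tau\,\mathrm{cost}_{\tau'}\le\alpha\,\mathrm{rew}_\tau\qquad\text{for all }\tau,\tau'. \tag{10}$$

Run Exp3.P over these $L$ rules, with the number of successes as the score. By (10), the conditional mean of $\rho_{\tau,t}C_t$ is at most $\alpha$ times the mean score of rule $\tau$. The martingale bound and (6) then give (3), with additive term $O(\alpha mL\sqrt{n\ln L})$.

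#### D.1. The case $u\le1$

Here $m\ge\ln L$ is large. Put $k=\lceil8\ln m\rceil$ and $b=\lfloor(m-2k)/8\rfloor$. Let $X_j$ be the completion time of episode $j$, and write $c_j=\min(X_j,\tau)$. Rule $\tau$ has three steps.

1. Run one episode with a random cutoff $U\le\tau$, where $\mathbb P(U\ge x)=1/x$ for $x=1,\dots,\tau$. Continue only if it succeeds or $U=\tau$. Equivalently, continue if $U\ge c_1$, in which case $c_1$ is known.
2. Run $2k-1$ episodes with cutoff $c_1$. This reveals how each of $c_2,\dots,c_{2k}$ compares with $c_1$. Continue only if $c_1$ is among the smallest $k$ of these $2k$ values, with ties broken uniformly at random.
3. Run episodes with cutoff $\tau$ until $bc_1$ steps or $8b$ episodes have been used. Cut the last episode short if necessary.

The rule uses at most $m$ episodes. Given $c_1$, it passes step 1 with probability $1/c_1$. By symmetry, the rank condition in step 2 has unconditional probability exactly $1/2$. Hence
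$$\mathrm{cost}_\tau\le1+\ln L+2k+b/2.$$

Call $c_1$ *typical* if a fresh $X$ satisfies $\mathbb P(\min(X,\tau)\ge c_1)\ge1/4$. By Hoeffding's inequality, an atypical value meets the rank condition with probability at most $e^{-(2k-1)/8}\le1/m$. So with probability at least $1/2-1/m$, the value $c_1$ is typical and meets the rank condition.

Suppose step 3 is reached with a typical $c_1$. Consider its episodes without the final cut. Stop when their total length first reaches $(b-1)c_1$, or after $8b$ episodes. By a Chernoff bound, the total reaches $(b-1)c_1$ with probability at least $1-e^{-b/4}$. By Wald's identity, the expected number of successes is at least
$$\rho_\tau(b-1)c_1(1-e^{-b/4}).$$

The rule starts all these episodes and can cut only the last of them. It does so only if $c_1<\tau$. In that case the episode of step 1 succeeded, which makes up for the loss. Multiplying by the probability $1/c_1$ of passing step 1, we get
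$$\mathrm{rew}_\tau\ge\rho_\tau(b-1)(1-e^{-b/4})(1/2-1/m).$$
Thus (10) holds with $\alpha=1+O((\ln L+\ln m)/m)=1+O(u)$.

#### D.2. The case $u\ge3$

Put $\beta=(\ln u)/(2\ln L)$. Then $L^\beta=\sqrt u$ and $m\beta=(\ln u)/(2u)<1$. Rule $\tau$ chooses between two options with equal probability.

1. Run one episode, with cutoff $\tau$ with probability $1/\tau$ and cutoff $1$ otherwise.
2. Draw $U\in\{0,\dots,\tau\}$ with $\mathbb P(U\ge x)=\beta x^{\beta-1}$ for $1\le x\le\tau$. Run one episode with cutoff $\max(U,1)$. If $X_1\le U$, run $m-1$ more with cutoff $X_1$.

Option 1 has expected cost at most $2$. Given $c=\min(X_1,\tau)$, option 2 has expected cost at most
$$1+\sum_{x=2}^c\beta x^{\beta-1}+m\beta c^\beta\le2c^\beta.$$
Fix the comparator $\tau$, and put $\mu=\mathbb E\min(X,\tau)$ and $f=\mathbb P(X>\tau)$. By Jensen's inequality, every rule $\tau'$ satisfies
$$\mathrm{cost}_{\tau'}\le2\,\mathbb E[\min(X,L)^\beta]\le2\mu^\beta+2f\sqrt u.$$

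Since $\mu\ge f\tau$, option 1 gives $\mathrm{rew}_\tau\ge F(\tau)/(2\tau)\ge\rho_\tau f/2$. If $f>1/2$, then $\mu^\beta\le2f\sqrt u$, so this bound controls both terms of the cost.

If $f\le1/2$, let $x_0$ be the least $x$ with $F(x)\ge1/2$. Then $x_0\le\min(\tau,2\mu)$. Also, by symmetry between two independent copies of $X$,
$$\mathbb E[F(X);X\le x_0]\ge F(x_0)^2/2\ge1/8.$$
Using $\rho_\tau\le1/\mu$, option 2 gives
$$\mathrm{rew}_\tau\ge\tfrac12m\beta\,\mathbb E[X^{\beta-1}F(X);X\le x_0]\ge\frac{m\beta(2\mu)^{\beta-1}}{16}\ge\frac{m\beta\rho_\tau\mu^\beta}{32}.$$
In both cases (10) holds with $\alpha=64/(m\beta)+12\sqrt u=O(u/\ln u)$. ∎

### E. Lower Bound in Theorem 2

Put $J=\lfloor\frac18\log_2L\rfloor$ and $x_j=2^j\lceil\sqrt L\rceil$ for $1\le j\le J$. Then $x_J\le2L^{5/8}$. We will choose weights $w_j>0$ and a number $\gamma\in[1/L,1]$.

For small $\zeta>0$, draw the distribution of each round independently as follows.

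- With probability $\zeta w_jx_j$, every episode of the round has $X=x_j$.
- With the remaining probability, each episode has $X=1$ with probability $\zeta$, has $X=L$ with probability $\zeta(\gamma L-1)$, and is deadlocked otherwise. Here $\rho_1=\zeta$ and $\rho_L\ge\gamma\zeta$.

Consider a deterministic rule and the cutoffs it uses if every episode fails. Let $N\le m$ be their number, $W$ their sum and $y$ their maximum. Let $\zeta B$ be the expectation of $\frac12(\rho_1+\rho_L)C_t$, and let $\zeta R$ be the expected reward. Up to errors $O(\zeta)$, uniform over rules,
$$B\ge\frac W2\Big(1+\gamma+\sum_{x_j>y}w_j\Big),\qquad R\le N+\Big(\gamma-\frac1L\Big)W\,\mathbb 1\{y=L\}+m\sum_{x_j\le y}w_jx_j. \tag{11}$$

To see this, note that under the second kind of distribution the rule leaves its all-failure path with probability $O(\zeta)$, and later episodes succeed with probability $O(\zeta)$. When $X=x_j>y$, the rule spends $W$ steps and earns nothing, while $\rho_L=1/x_j$. When $X=x_j\le y$, it earns at most $m$.

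**The case $u\le1$.** Take $w_j=1/(8m)$, $\varepsilon=J/(64m)$ and $\gamma=1-4\varepsilon$. Then $\varepsilon=\Theta(u)$, $\varepsilon<1/100$ and $\sum_jw_j=8\varepsilon$. We apply (11) in three ranges.

- If $y<x_1$, then $B\ge(1+2\varepsilon)W$ and $R\le W$.
- If $x_1\le y<L$, then $B\ge(1-2\varepsilon)W$ and $R\le m+y/4\le W/2$.
- If $y=L$, then $B\ge(1-2\varepsilon)W$ and $R\le\gamma W+m+x_J/4\le(1-3\varepsilon)W$. The last step uses $\varepsilon W\ge L^{3/4}/64$ and the fact that $L$ is large.

In every range, $B\ge(1+\varepsilon)R$.

**The case $u\ge3$.** Take $\gamma=1/L$ and $g=2(\ln u)/J$, which is at most $1/3$ for large $L$. Put $G_j=(1+g)^{J-j}$ and $w_j=gG_j$. Then $1+\sum_{l>j}w_l=G_j$ and $G_0\ge u$.

- If $y<x_1$, then $B\ge uW/2$ and $R\le W$.
- Otherwise, let $j$ be the largest index with $x_j\le y$. Then $B\ge G_jW/2$. Summing a geometric series of ratio $(1+g)/2\le2/3$ and using $gW\ge1$, we get $R\le m+3mgG_jW\le4mgG_jW$.

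In both ranges, $B\ge\min\{u/2,\,1/(8mg)\}\,R$, and this factor is $\Omega(u/\ln u)$. Where it is not larger than one, monotonicity in $m$ and the first case give $\alpha^*\ge1+\Omega(1)$.

In either case we have $B\ge\alpha_0R-O(\zeta)$ for the stated factor $\alpha_0$, and also $B\ge\frac12-O(\zeta)$. Fix $\alpha<\alpha_0$ and take $\zeta$ small. Then $B-\alpha R$ is bounded below by a positive constant, uniformly over deterministic rules.

Given the past, any learner plays a mixture of such rules, independently of the current distribution. The maximum in (3) is at least the average over cutoffs $1$ and $L$. So (3) fails by a term linear in $n$, and $\alpha^*\ge\alpha_0$. This proves Theorem 2. ∎
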